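# Bregman Projections onto Polytopes with an Optimal Number of Evaluations

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the Bregman projection onto a polytope $\mathcal X=\{x\in\mathbb R^d_+:Ax=b\}\subseteq[0,1]^d$ with $m\le d$ equality constraints, for an $\omega$-potential $\phi$ accessible only through evaluations of $\phi$ and $\phi^{-1}$. Given a Lipschitz constant $L$ for the potential and a bound $B$ on a dual solution, with $LB\ge1$, our randomized algorithm finds the projection to $\ell_1$ precision $\epsilon$ using, in expectation,
$$\mathcal O\Big(d+\frac{d\log(dLB/\epsilon)}{\log(2d/m)}\Big)$$
evaluations and as many linear programs. Thus a constant number of evaluations per coordinate suffices when $m\le d^{1-\Omega(1)}$ and $LB/\epsilon$ is polynomial in $d$. For $L=B=1$ and $\epsilon$ below a fixed negative power of $d$, we prove a matching worst-case lower bound for every $m$. These results come from determining the randomized query complexity, at high precision, of minimizing a separable Lipschitz convex function over a known bounded convex set of dimension $m$. The inverse $\phi^{-1}$ is not needed if computation between evaluations is unrestricted.

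## I. Introduction

Each iteration of mirror descent [11] requires a Bregman projection, so the method is only as useful as that projection is cheap. For the simplex, Krichene, Krichene and Bayen [9] gave a bisection method which handles any $\omega$-potential as a black box, with $\mathcal O(d\log\frac1\epsilon)$ evaluations. They also gave an exact method with expected linear cost for exponential potentials, and suggested looking for other divergences with efficient projections. Both methods rely on having a single dual variable. Transportation plans, network flows and occupancy measures involve many coupled dual variables, and leave no interval to bisect.

We ask how many evaluations of a black-box potential a projection requires on a general polytope. The question belongs to separable convex minimization. Hochbaum [6] studied its complexity for allocation constraints. Hochbaum and Shanthikumar [7] treated general linear constraints, with a bound which depends on their subdeterminants. The best general bound we know of is due to Dong et al. [4] (see also [5]). For $d$ scalar terms, suitably normalized, it is $\mathcal O(d\log\frac d\epsilon)$ subgradient evaluations. Like bisection, it spends order $d$ evaluations per bit of precision.

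We show that order $d$ evaluations buy order $\log(2d/m)$ bits, and that at high precision they cannot buy more in the worst case. A gain of this kind is familiar for least squares, through randomized preconditioning [12]. For general convex terms there is an obstacle: a few terms, missed by any sample, can rise steeply and determine the solution. Jambulapati et al. [8] sparsify such sums under symmetry and growth conditions, and show that sparsification can fail without them. We impose no such conditions. We split each term into a part with capped slope, which can be sampled, and a steep remainder. The remainder is evaluated only where a penalized iterate runs into it, and the penalty pays for these evaluations.

Several ingredients are borrowed. Piecewise linear models are classical [7], as are geometric grids [10]. Damped steps on a coarse model appear in iterative refinement [1], [8]. Treating the few terms missed by a sample separately follows Clarkson [3]. The advantage of randomization for finite sums was established, in high dimension, by Woodworth and Srebro [14].

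Section II reduces the projection to a separable problem, and Section III develops the models. Section IV gives the algorithm, and Section V removes the inverse potential at the price of unrestricted computation. Section VI proves the lower bounds. Throughout, arithmetic is exact and all implied constants are absolute.

## II. Bregman projection and its dual

An $\omega$-potential [2], [9] is an increasing $C^1$-diffeomorphism $\phi:(-\infty,a)\to(\omega,\infty)$, where $\omega\le0$ and $\phi^{-1}$ is integrable on $(0,1)$. It induces $\psi(x)=\sum_i\int_1^{x_i}\phi^{-1}$. The mirror descent step from $\bar x$ with gradient $\bar g$ is
$$x^\star=\arg\min_{x\in\mathcal X}\ \psi(x)-\langle y,x\rangle,\qquad y_i=\phi^{-1}(\bar x_i)-\bar g_i. \tag{1}$$
We take $y$ as the input. The polytope $\mathcal X\subseteq[0,1]^d$ is nonempty, and $A$ has at most $m$ rows, where $1\le m\le d$. Let $\bar\phi=\min(1,\phi_+)$, extended by $1$ on $[a,\infty)$.

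*Assumption 1:* We know $L$ and $B$, with $LB\ge1$, such that $\bar\phi$ is $L$-Lipschitz and the KKT conditions $x_i^\star=\bar\phi(y_i+(A^\top\nu^\star)_i)$ hold for some $\nu^\star$ with $\|A^\top\nu^\star\|_\infty\le B$.

The bisection bound of [9] likewise depends logarithmically on a Lipschitz constant and on a bracket for $\nu^\star$.

### A. Reduction to separable minimization

Let $T\subseteq[-1,1]^d$ be a known nonempty compact convex set of dimension at most $m$. Let $f_i:[-1,1]\to[-1,1]$ be unknown nondecreasing functions, not necessarily continuous, and let $F_i(s)=\int_0^sf_i$. Consider
$$\text{minimize}_{t\in T}\quad F(t)=\sum_{i=1}^dF_i(t_i). \tag{2}$$
A *direct query* $(i,s)$ returns $f_i(s)$. An *inverse query* $(i,\tau)$ returns a minimizer of $F_i(s)-\tau s$ on $[-1,1]$. We write $\operatorname{gap}(t)=F(t)-\min_TF$, and call $t\in T$ an *$\epsilon$-solution* if $\operatorname{gap}(t)\le\epsilon d$.

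*Proposition 1:* Under Assumption 1, fix $x^\circ\in\mathcal X$ and set
$$f_i(s)=\bar\phi(y_i+Bs)-x_i^\circ,\qquad T=\operatorname{range}(A^\top)\cap[-1,1]^d.$$
Each query costs at most one evaluation of $\phi$ or $\phi^{-1}$. If $t$ is an $\frac{\epsilon^2}{2d^2LB}$-solution, then $x_i=\bar\phi(y_i+Bt_i)$ satisfies $\|x-x^\star\|_1\le\epsilon$.

*Proof:* If $0<\tau+x_i^\circ<1$, an inverse query is answered by clipping $(\phi^{-1}(\tau+x^\circ_i)-y_i)/B$ to $[-1,1]$. Otherwise it is answered by an endpoint.

At $t^\star=A^\top\nu^\star/B$, the gradient of $F$ is $x^\star-x^\circ\in\ker A$, which is orthogonal to $T$. So $t^\star$ is optimal. Since $f_i$ is nondecreasing and $LB$-Lipschitz,
$$\operatorname{gap}(t)=\sum_i\int_{t_i^\star}^{t_i}\big(f_i(s)-f_i(t_i^\star)\big)ds\ge\frac{\|x-x^\star\|_2^2}{2LB}\ge\frac{\|x-x^\star\|_1^2}{2dLB}.$$
∎

If a feasible output is wanted, an $\ell_1$-nearest point of $\mathcal X$ to $x$ is within $2\epsilon$ of $x^\star$, and finding it needs no evaluation.

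### B. A sampling bound

The dimension $m$ enters the upper bound only through the following standard estimate.

*Proposition 2:* Let $(Y_l,\ell_l)_{l\le n}$ be independent random pairs. Suppose $Y_l:\mathbb R\to[0,K]$ is nondecreasing and left-continuous, and $\ell_l$ is a linear form on a fixed space of dimension at most $m$. Then
$$\mathbb E\sup_u\Big|\sum_l\big(Y_l(\ell_l(u))-\mathbb EY_l(\ell_l(u))\big)\Big|\le c_0K\sqrt{mn}.$$

*Proof:* Symmetrize with independent signs $\varepsilon_l$, and write $Y_l=\int_0^K\mathbf 1\{Y_l>\tau\}d\tau$. The left side is at most
$$2\int_0^K\mathbb E\sup_u\Big|\sum_l\varepsilon_l\mathbf 1\{Y_l(\ell_l(u))>\tau\}\Big|d\tau.$$
Given the pairs and $\tau$, the $l$-th indicator tests whether $\ell_l(u)$ exceeds a fixed threshold. The resulting subsets of $\{1,\dots,n\}$ have VC dimension at most $m+1$. Any family of such subsets with VC dimension at most $D\ge1$ satisfies $\mathbb E\sup_S|\sum_{l\in S}\varepsilon_l|=\mathcal O(\sqrt{Dn})$, see [13, Section 8.3]. ∎

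## III. Piecewise linear models

Fix $\Lambda\ge16$ and let $\lambda=3\Lambda$. A *scale* is an integer power of $\Lambda$. We extend $f_i$ by $-2$ to the left of $[-1,1]$ and by $2$ to its right. These values need no query, and an inverse query with $|\tau|\le2$ returns a minimizer over all of $\mathbb R$.

*Definition 1:* A *stencil* with center $z\in T$ and resolution $\delta$ gives, for each $i$, a scale $\rho_i$ such that
$$\rho_i\big(f_i(z_i+\rho_i)-f_i(z_i-\rho_i)\big)\le\delta. \tag{3}$$
It records $f_i$ at $z_i$ and at $z_i\pm\rho_i$. For each scale $h>\rho_i$, it also records $f_i$ at one point on each side of $z_i$, at a distance in $[h/2,3h/2]$.

On either side, the distances $0=r_0<r_1=\rho_i<r_2<\cdots$ satisfy $r_{l+1}\le\lambda r_l$ for $l\ge1$.

### A. The certificate given by a stencil

Let $M_i$ be the convex piecewise linear function of the displacement from $z_i$ defined as follows: $M_i(0)=0$, and the slope between consecutive stencil points is the value of $f_i$ at the one nearer to $z_i$. Let $w$ minimize $M(u)=\sum_iM_i(u_i)$ over $T-z$, and put $\Gamma=-M(w)$.

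By optimality, there are $\xi_i\in\partial M_i(w_i)$ with $\langle\xi,u-w\rangle\ge0$ on $T-z$. Define
$$\gamma_i=\xi_iw_i-M_i(w_i),\qquad E_i(s)=F_i(s)-F_i(z_i)-\xi_i(s-z_i)+\gamma_i .$$

*Proposition 3:*

(i) $\operatorname{gap}(z)\le\Gamma\le\lambda\operatorname{gap}(z)+d\delta$.

(ii) $E_i\ge0$, and $\sum_iE_i(t_i)\le\Gamma+F(t)-F(z)$ for $t\in T$. In particular, $\gamma_i\ge0$ and $\sum_i\gamma_i\le\Gamma$.

(iii) $F(z+w/\lambda)\le F(z)+d\delta$ and $E_i(z_i+w_i/\lambda)\le\gamma_i+\delta$.

(iv) $\xi_i$ lies between $f_i(z_i)$ and $f_i(z_i+w_i)$. In particular, $|\xi_i|\le1$.

*Proof:* We claim that for all real $s$,
$$\lambda\big(F_i(z_i+s/\lambda)-F_i(z_i)\big)-\delta\le M_i(s)\le F_i(z_i+s)-F_i(z_i). \tag{4}$$
The right inequality follows from monotonicity of $f_i$. For the left one, take $s>0$ by symmetry. If $r_l<r<r_{l+1}$ with $l\ge1$, then $r/\lambda\le r_l$, so $f_i(z_i+r/\lambda)\le M_i'(r)$. If $0<r<r_1$, the same holds up to an error $\delta/\rho_i$, by (3). Integrating over $r\in(0,s)$ proves the claim.

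The right inequality gives $\operatorname{gap}(z)\le\Gamma$. The left one gives
$$-\operatorname{gap}(z)\le F(z+w/\lambda)-F(z)\le(d\delta-\Gamma)/\lambda$$
and $E_i(z_i+w_i/\lambda)\le\gamma_i+(\delta-\gamma_i)/\lambda$. Since $M_i(s)\ge\xi_is-\gamma_i$, (4) also gives $E_i\ge0$. Moreover,
$$\sum_iE_i(t_i)=F(t)-F(z)+\Gamma-\langle\xi,t-z-w\rangle .$$
These facts prove (i)–(iii), and (iv) follows from the slopes of $M_i$. ∎

### B. Moving a stencil

The pair of points of scale $h$ is always placed at distance exactly $h$ from the current center. Its *drift* is the total distance that $z_i$ has travelled since then. Whenever a new stencil is adopted, we place afresh every pair whose drift exceeds $h/4$. We call this *upkeep*.

*Proposition 4:* Consider a stencil with center $z$ and resolution $\delta$, after upkeep. Let $t\in T$, $0<\eta\le\frac12$ and $0<\delta'\le\delta$. Suppose that some nonnegative functions $E_i$, each differing from $F_i$ by an affine function, satisfy
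$$\sum_i\big(\delta+E_i(z_i)+E_i(t_i)\big)\le D.$$
Then a stencil with center $z'=z+(1-\eta)(t-z)$ and resolution $\delta'$ can be built with
$$\mathcal O\Big(d+d\log_\Lambda\frac{D}{\eta d\delta'}\Big)$$
direct queries. Over a sequence of adopted moves starting with zero drifts, upkeep costs at most $3d$ queries per move on average.

*Proof:* Let $\mu_i=\max(|t_i-z_i|,\rho_i)$. Keep the pairs of scale $h>4\mu_i$, whose drift remains at most $h/2$. Query $z_i'$. Then query $z_i'\pm h$ for the scales $h\le4\mu_i$ in decreasing order, until (3) holds with $z_i',h,\delta'$ in place of $z_i,\rho_i,\delta$.

Let $s_i=\eta\mu_i/4$ and $D_i=\delta+E_i(z_i)+E_i(t_i)$. We show that
$$s_i\big(f_i(z_i'+s_i)-f_i(z_i'-s_i)\big)\le D_i .$$
Two cases are possible.

1) If $|t_i-z_i|\le\rho_i/2$, both points lie within $\rho_i$ of $z_i$, and (3) applies.

2) Otherwise $s_i\le\eta|t_i-z_i|/2$. Both points then lie between $z_i$ and $t_i$, at distance at least $s_i$ from each. Since $E_i$ is convex and nonnegative, its slopes at these points differ by at most $(E_i(z_i)+E_i(t_i))/s_i$.

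The search therefore stops at the latest when $h\le s_i\delta'/D_i$, after at most $2+\log_\Lambda(16D_i/(\eta\delta'))$ scales. Summing over $i$ and using concavity of the logarithm gives the first claim.

For upkeep, consider the sum of $\text{drift}/h$ over the pairs of coordinate $i$. A move raises it by at most $\sum_{h>4\mu_i}\mu_i/h\le\frac13$. A replacement costs two queries and lowers it by more than $\frac14$. ∎

## IV. Efficient approximate projection onto polytopes

For a sufficiently large absolute constant $c_1$, set
$$\Lambda=\max\big(16,(d/m)^{1/44}\big),\quad\beta=\lambda^{-3},\quad R=\lambda^{18},\quad n=\lceil c_1\lambda^{44}m\rceil .$$
Then $d\le n=\mathcal O(d)$ and $\log\lambda=\Theta(\log(2d/m))$.

The algorithm works in phases. A phase starts from a stencil with resolution $\delta$ and center $z$ such that $\operatorname{gap}(z)\le d\delta$. It restores these conditions for $\delta/\lambda$, using $\mathcal O(d)$ expected queries.

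### A. Capping the slopes

Take $w,\Gamma,\xi,\gamma_i,E_i$ from the starting stencil, and keep them fixed during the phase. By Proposition 3, $\Gamma\le2\lambda d\delta$, and
$$\sum_iE_i(t_i)\le3\lambda d\delta\quad\text{if }t\in T\text{ and }F(t)\le F(z)+d\delta. \tag{5}$$

First move the stencil to $\tilde z=z+w/(2\lambda)$, keeping the resolution. This costs $\mathcal O(d)$ queries, by Proposition 4 with $t=z+w/\lambda$, $\eta=\frac12$ and $D=7\lambda d\delta$. Convexity and Proposition 3(iii) give
$$F(\tilde z)\le F(z)+d\delta,\qquad \operatorname{gap}(\tilde z)\le2d\delta,\qquad E_i(\tilde z_i)\le\gamma_i+\delta. \tag{6}$$

A *ray* is a pair $j=(i,\sigma)$ with $\sigma=\pm1$. The letter $j$ always denotes one of the $2d$ rays, and $i$ its coordinate. Write
$$u_j=(\sigma u_i)_+,\qquad v_j(s)=\sigma\big(f_i(\tilde z_i+\sigma s)-\xi_i\big).$$
Thus $v_j$ is the slope of $E_i$ along the ray, and it is nondecreasing. On $T-\tilde z$ we must minimize
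$$G(u)=F(\tilde z+u)-F(\tilde z)=\langle\xi,u\rangle+\sum_j\int_0^{u_j}v_j .$$
Let $u^\star$ be a minimizer, so that $-2d\delta\le G(u^\star)\le0$.

*Proposition 5:*

(i) $v_j(|w_i|)\ge0$ and $|w_i|\,|v_j(0)|\le2\lambda(\gamma_i+\delta)$.

(ii) Without queries, one can find $0<p_j<q_j\le\lambda p_j$ and $H_j$ such that
$$v_j(p_j)\le H_j\le v_j(q_j),\qquad R\delta\le H_jq_j\le\lambda(R\delta+\gamma_i).$$

(iii) Call $\kappa_j\in[p_j,q_j]$ a *wall* if $v_j\le H_j$ on $[0,\kappa_j)$ and $v_j\ge H_j$ on $(\kappa_j,\infty)$. For any choice of walls,
$$\sum_j(u_j^\star-\kappa_j)_+/q_j\le3\lambda d/R .$$

*Proof:* (i) The points $\tilde z_i\pm|w_i|$ enclose $z_i$ and $z_i+w_i$, so the first claim follows from Proposition 3(iv). Next, $\tilde z_i$ is the midpoint of $z_i$ and $z_i+w_i/\lambda$, and $E_i\le\gamma_i+\delta$ at both. Since $E_i$ is convex and nonnegative, $|v_j(0)|\,|w_i|/(2\lambda)\le\gamma_i+\delta$.

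(ii) Let $(r_l)$ be the distances of the stencil at $\tilde z$ along $j$, and let $j'$ be the opposite ray. Nonnegativity of $E_i$ gives $r_1v_{j'}(r_1)\ge-E_i(\tilde z_i)$. By (3) and (6),
$$r_1v_j(r_1)\le\gamma_i+2\delta\le R\delta+\gamma_i .$$
On the other hand, $r_lv_j(r_l)\to\infty$, because $|\xi_i|\le1$. Let $q_j$ be the first distance with $q_jv_j(q_j)>R\delta+\gamma_i$, and let $p_j$ be the preceding one. Then $H_j=\max\big(v_j(p_j),(R\delta+\gamma_i)/q_j\big)$ has the stated properties.

(iii) Since $E_i$ is nonnegative at the wall,
$$E_i(\tilde z_i+u_i^\star)\ge H_j(u_j^\star-\kappa_j)_+\ge R\delta(u_j^\star-\kappa_j)_+/q_j.$$
At most one ray of each coordinate has $u_j^\star>0$. Sum and apply (5). ∎

Let $e_j=(v_j-H_j)_+$, and split $G=C+S$, where
$$C(u)=\langle\xi,u\rangle+\sum_j\int_0^{u_j}\min(v_j,H_j),\qquad S(u)=\sum_j\int_0^{u_j}e_j .$$
Both functions vanish at $0$ and are convex. For $C$, convexity across $u_i=0$ holds because $v_j(0)\le H_j$ and opposite rays have opposite values of $v_j(0)$.

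### B. Sampling the capped part

*Proposition 6:* With $\mathcal O(d)$ inverse queries, one can build a separable, convex, piecewise linear function $\hat C$ such that, with probability at least $\frac34$,
$$|\hat C-C|\le\beta d\delta\quad\text{on }T-\tilde z. \tag{7}$$

*Proof:* For $v_j(0)<\tau<H_j$, let $s_j(\tau)\ge0$ be the point where $v_j$ crosses $\tau$. It is unique for almost every $\tau$, and one inverse query finds it. We have
$$\int_0^{u_j}\min(v_j,H_j)=v_j(0)u_j+\int_{v_j(0)}^{H_j}\big(u_j-s_j(\tau)\big)_+d\tau. \tag{8}$$

Split the range of $\tau$ into its negative and positive parts. By Proposition 5, $s_j(\tau)\le|w_i|$ on the first, and $s_j(\tau)\le q_j$ on the second. The graph of $s_j$ thus lies in two known rectangles. Their total area, over all rays, is at most
$$\sum_j\big(2\lambda(\gamma_i+\delta)+\lambda(R\delta+\gamma_i)\big)\le3\lambda Rd\delta .$$

Cut the ranges of $\tau$ into intervals $I$ whose rectangles have area at most $K=3\lambda Rd\delta/n$. At most $n+4d\le5n$ intervals are needed. In each one, draw $\tau_I$ uniformly and independently, and replace the integral over $I$ in (8) by $|I|(u_j-s_j(\tau_I))_+$. This defines a convex function $\hat C$ with mean $C$.

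The random part of each term is $-|I|\min(u_j,s_j(\tau_I))$. Its negative is a continuous nondecreasing function of $\sigma u_i$ with values in $[0,K]$. Proposition 2, applied on the span of $T-\tilde z$, gives
$$\mathbb E\sup|\hat C-C|\le3\sqrt5\,c_0\lambda^{19}d\delta\sqrt{m/n}\le\beta d\delta/4 .$$
Markov's inequality concludes the proof. ∎

### C. A lazy method for the steep part

Suppose we know numbers $\theta_j>0$ such that
$$e_j=0\text{ on }[0,\theta_j),\qquad\sum_j(u_j^\star-\theta_j)_+/\theta_j\le\beta^2d. \tag{9}$$
Walls satisfy (9), by Proposition 5(iii), since $\kappa_j\ge q_j/\lambda$ and $3\lambda^2/R\le\beta^2$. A wall is found by one inverse query for the crossing of $H_j$ by $v_j$, with the answer clipped to $[p_j,q_j]$.

Let $s_{j,l}=(1+\beta)^l\theta_j$ for $l\ge-1$. Define $\bar e_j=0$ on $[0,\theta_j]$, and $\bar e_j=e_j(s_{j,l})$ on $(s_{j,l-1},s_{j,l}]$ for $l\ge1$. The convex function $\bar S(u)=\sum_j\int_0^{u_j}\bar e_j$ satisfies
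$$S(u)\le\bar S(u)\le\frac{S((1+\beta)u)}{1+\beta}. \tag{10}$$
Algorithm 1 uncovers $\bar S$ one grid point at a time. It penalizes the last known cell of each ray, so that a query is made only when it yields a definite gain.

---

**Algorithm 1** Lazy descent with surrogate $\hat C$ and thresholds $(\theta_j)$.

1. Set $l_j=0$ for all $j$.
2. Let $\hat u$ minimize $\hat C+\bar S+P$ over $\{u\in T-\tilde z:\ u_j\le s_{j,l_j}\ \forall j\}$, where
$$P(u)=\delta\sum_j\frac{(u_j-s_{j,l_j-1})_+}{s_{j,l_j}-s_{j,l_j-1}} .$$
3. If $\hat u_j=s_{j,l_j}$ for some $j$, increase that $l_j$ by one, query $v_j(s_{j,l_j})$, and go to step 2.
4. Return $\hat u$.

---

The queries already made determine $\bar S$ on the feasible set of step 2.

*Proposition 7:* Suppose $\hat C$ is convex and lower semicontinuous, and that (7) and (9) hold. Then Algorithm 1 makes at most $3d$ queries, and $\operatorname{gap}(\tilde z+\hat u)\le5\beta d\delta$.

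*Proof:* Step 3 enlarges the feasible set and does not increase $P$ anywhere. At the current $\hat u$, it lowers $P$ by exactly $\delta$. Hence each query lowers the optimal value in step 2 by at least $\delta$. This value starts at most at $\hat C(0)\le\beta d\delta$. It never falls below $G(u^\star)-\beta d\delta\ge-(2+\beta)d\delta$. So there are at most $3d$ queries.

At termination, all constraints $u_j\le s_{j,l_j}$ are slack. By convexity, $\hat u$ then minimizes $\hat C+\bar S+P$ over all of $T-\tilde z$. We compare it with $u'=u^\star/(1+\beta)$. The final penalty is at most the initial one, so by (9),
$$P(u')\le\delta\sum_j\frac{(u_j^\star-\theta_j)_+}{\beta\theta_j}\le\beta d\delta .$$
By convexity of $C$ and (10), $C(u')+\bar S(u')\le G(u^\star)/(1+\beta)$. Using (7) at both $\hat u$ and $u'$,
$$G(\hat u)\le3\beta d\delta+\frac{G(u^\star)}{1+\beta}\le G(u^\star)+5\beta d\delta .$$
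∎

### D. The complete algorithm

---

**Algorithm 2** Randomized method to solve (2) with precision $\epsilon$.

1. Choose $z\in T$, set $\delta=4$, and build a stencil with all $\rho_i=1$.
2. If $\delta\le\epsilon$, return the center.
3. Compute $w,\xi$, move the stencil to $\tilde z$, and compute $p_j,q_j,H_j$.
4. Build $\hat C$ with fresh randomness, and let each $\theta_j$ be a wall.
5. Compute $\hat u$ by Algorithm 1.
6. Build a trial stencil with center $z'=\tilde z+(1-\beta)\hat u$ and resolution $\delta/(2\lambda)$. Compute its certificate $\Gamma'$, as in Section III-A.
7. If $\Gamma'\le d\delta/\lambda$, adopt the trial stencil, set $\delta\leftarrow\delta/\lambda$, and go to step 2. Otherwise go to step 4.

An *attempt* (steps 4–6) is abandoned and restarted if it exceeds $c_2d$ queries, for a large absolute constant $c_2$.

---

*Theorem 1:* Let $0<\epsilon<1$. Algorithm 2 terminates almost surely, and its output is always an $\epsilon$-solution of (2). Its expected number of direct and inverse queries is
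$$\mathcal O\Big(d+\frac{d\log(1/\epsilon)}{\log(2d/m)}\Big). \tag{11}$$
If $T$ is a polytope, every optimization it performs is a linear program. Their expected number is also bounded by (11), and their numbers of variables and constraints are polynomial in $d$, $\log\frac1\epsilon$ and the description of $T$.

*Proof:* The invariant at step 2 is that the stencil has resolution $\delta$ and its center has gap at most $d\delta$. It holds initially, since $|f_i|\le2$ on $\mathbb R$ and $\operatorname{gap}\le2d$ on $T$. The test in step 7 preserves it, by Proposition 3(i). This proves correctness.

Suppose (7) and (9) hold in an attempt, which happens with probability at least $\frac34$. By Proposition 7, (6) and convexity, $\operatorname{gap}(z')\le7\beta d\delta$. Inequality (5) applies to both $\tilde z$ and $\tilde z+\hat u$. Proposition 4, with $\eta=\beta$ and $D=7\lambda d\delta$, then bounds the cost of step 6 by
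$$\mathcal O\big(d+d\log_\Lambda(14\lambda^5)\big)=\mathcal O(d).$$
So the attempt is not abandoned. Since $\lambda\ge48$, Proposition 3(i) gives
$$\Gamma'\le7\lambda\beta d\delta+\frac{d\delta}{2\lambda}\le\frac{d\delta}\lambda ,$$
and the attempt is accepted.

Each phase thus costs $\mathcal O(d)$ queries in expectation, including the amortized upkeep for its two adopted moves. There are $\lceil\log_\lambda(4/\epsilon)\rceil$ phases, which proves (11).

Finally, all minimized functions are separable, convex and piecewise linear, and an attempt minimizes $\mathcal O(d)$ of them. Those in Algorithm 1 have $\mathcal O(d)$ pieces on the feasible set. Each $M_i$ has $\mathcal O(1+\log\frac1\epsilon)$ relevant pieces, because (3) holds as soon as $\rho_i\le\delta/4$. ∎

Combining Theorem 1 with Proposition 1 gives the projection bound.

*Corollary 1:* Under Assumption 1, for $0<\epsilon<1$, a point within $\ell_1$ distance $\epsilon$ of the projection (1) can be computed with
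$$\mathcal O\Big(d+\frac{d\log(dLB/\epsilon)}{\log(2d/m)}\Big)$$
expected evaluations of $\phi$ and $\phi^{-1}$, and as many linear programs.

*Example 1 (Transportation):* Couplings of two distributions on $N$ points have $d=N^2$ and $m=2N-1$. If $LB/\epsilon$ is polynomial in $N$, the projection takes $\mathcal O(N^2)$ evaluations, with a constant depending only on the degree of the polynomial. This is the same order as the cost of forming $y$ in (1).

## V. Projection without the inverse potential

Inverse queries occur only in step 4. Simulating them by binary search would cost order $\log\lambda$ queries per wall, and cancel the gain. Instead, we predict how far each ray needs to be verified, and usually verify it with one query.

*Theorem 2:* If computation between queries is unrestricted, an $\epsilon$-solution of (2) can be found with direct queries alone, within the expected bound (11). Consequently, the evaluation bound of Corollary 1 holds without $\phi^{-1}$.

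*Proof:* It suffices to obtain (7) and (9) with probability at least $\frac12$, using $\mathcal O(d)$ direct queries. The proof of Theorem 1 then applies.

*The surrogate.* By (8), $C(u)=\langle\xi,u\rangle+\sum_jH_ju_j-W(u)$, where $W(u)$ is the integral of $\mathbf 1\{s<u_j\}\mathbf 1\{v_j(s)<\tau\}$ over the rectangles in the proof of Proposition 6. Estimate $W$ from $n$ uniform points $(j,s,\tau)$ of their disjoint union, at one direct query each. By Proposition 2, the resulting estimate of $C$ has uniform error at most $\beta d\delta$ with probability at least $\frac34$.

Let $\hat C$ be the closed convex envelope of this estimate on $T-\tilde z$. On the same event, $C-\beta d\delta$ is a continuous convex minorant of the estimate, so $\hat C$ satisfies (7).

*The prediction.* Let $k=\lambda^8$ and $\zeta=d/(3k^2)$. Consider the unknown walls $\kappa_j=\sup\{s\in[p_j,q_j]:v_j(s)\le H_j\}$, and the function
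$$V(u)=\sum_j\frac{(\min(u_j,q_j)-\kappa_j)_+}{q_j}=\sum_j\frac1{q_j}\int_0^{q_j}\mathbf 1\{s<u_j\}\mathbf 1\{v_j(s)>H_j\}ds .$$
Draw $n$ samples, each a uniform ray $j$ and a uniform $s\in[0,q_j]$. By Proposition 2, the resulting estimate satisfies $\sup|\hat V-V|\le\zeta$ with probability at least $\frac34$. Assume this holds. Proposition 5(iii) gives $V(u^\star)\le\zeta$. Therefore the known set
$$Q=\{u\in T-\tilde z:\hat V(u)\le2\zeta\}$$
contains $u^\star$, and $V\le d/k^2$ on $Q$.

Start from $\bar\theta_j=p_j$. While some $u\in Q$ satisfies
$$\sum_j(\min(u_j,q_j)-\bar\theta_j)_+/q_j>d/k, \tag{12}$$
replace every $\bar\theta_j$ by $\max(\bar\theta_j,\min(u_j,q_j))$. This uses no queries. The sum $\sum_j\bar\theta_j/q_j$ is at most $2d$, and each update raises it by more than $d/k$. So there are at most $2k$ updates, and
$$\sum_j(\bar\theta_j-\kappa_j)_+/q_j\le2k\cdot d/k^2=2d/k .$$

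*The verification.* For each ray, examine the points $s=\max(p_j,\bar\theta_j-lq_j/k)$ for $l=1,2,\dots$. Let $\theta_j$ be the first one with $v_j(s)\le H_j$. A failure requires $\bar\theta_j-lq_j/k\ge\kappa_j$. Hence the number of queries is at most
$$2d+k\sum_j(\bar\theta_j-\kappa_j)_+/q_j\le4d,$$
and $\theta_j\ge\min(\bar\theta_j,\kappa_j)-q_j/k$. It follows that
$$(u_j^\star-\theta_j)_+\le q_j/k+(u_j^\star-\kappa_j)_++(\min(u_j^\star,q_j)-\bar\theta_j)_+ .$$
Divide by $q_j$ and sum. By Proposition 5(iii), and because (12) fails at $u^\star$, the sum is at most $4d/k$. Since $\theta_j\ge q_j/\lambda$ and $4\lambda/k\le\beta^2$, we obtain (9). ∎

*Example 2 (Linear models):* Consider minimizing an average of $d$ convex 1-Lipschitz losses of linear predictions. Suppose the $m$ parameters range over a known compact convex set on which the predictions lie in $[-1,1]$. This is an instance of (2). If $m\le d^{1-\Omega(1)}$, any fixed inverse-polynomial precision requires only $\mathcal O(1)$ loss derivatives per example on average, without smoothness or conditioning assumptions.

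## VI. Lower bounds

In this section the symbols $n$, $h$, $k$ and $\zeta$ are used afresh. A query may also return the value of $F_i$ at the point concerned.

### A. A random family of instances

Let $d\ge2$, $n=\max(2,\lfloor d/m\rfloor)$ and $m'=\min(m,\lfloor d/n\rfloor)$, so that $m'n\ge d/2$. Form $m'$ groups of $n$ coordinates. Let $T$ consist of the points of $[-1,1]^d$ which are constant on each group and zero elsewhere.

Fix a $C^1$ function $\chi$ on $\mathbb R$ which is supported in $[-1,1]$, equals $1$ on $[-\frac14,\frac14]$, and has integral zero. Fix $0<\alpha\le\frac18$ with $\alpha\max|\chi'|\le\frac12$.

We define a tree of intervals of depth $h$, with root $[-1,1]$. A node $J$ with center $c_J$ and half-width $r_J$ has $n+1$ children, of half-width $\alpha r_J/n$ and with centers
$$c_J-\alpha r_Jk/n,\qquad k=-n,-n+2,\dots,n .$$
The children have disjoint interiors and lie within $r_J/4$ of $c_J$. For each grouped coordinate $i$ and each internal node $J$, draw an independent uniform sign $\zeta_{i,J}$, and set
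$$f_i(s)=s+\sum_J\zeta_{i,J}\,\alpha r_J\,\chi\Big(\frac{s-c_J}{r_J}\Big).$$
At each point, at most one bump has nonzero derivative. Thus $\frac12\le f_i'\le\frac32$, and $f_i(\pm1)=\pm1$.

The *true path* of a group starts at the root, and passes from $J$ to the child indexed by $k=\sum_i\zeta_{i,J}$, the sum being over the group. By induction, on a true node $J$, the linear terms and the bumps of its strict ancestors sum over the group to $n(s-c_J)$. Hence the minimizer for the group is the center of its true leaf.

A query to $f_i$ can be answered by reading the signs of $i$ along one path from the root, each step being determined by the signs already read. For inverse queries, this holds because deeper bumps vanish at the endpoints of the children. For values of $F_i$, it holds because $\chi$ has integral zero. We disclose all signs read in this way.

*Proposition 8:* Let $h\ge8$. Suppose an algorithm outputs one point per group, and with probability at least $\frac23$, at least half of these points lie in the interiors of their true leaves. Then it makes at least $dh/64$ queries in expectation.

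*Proof:* The *frontier* of a group is its first internal true node with at least two unread signs, or its true leaf if there is none. We disclose for free the remaining sign of each true node above the frontier. The frontier is then determined by the history. Given the history, the unread signs are independent and uniform.

Let $\Psi$ be the sum, over all groups and all internal true nodes, of $\min(n-1,\text{number of signs read})$. Consider a query to $i$ in a group whose frontier is internal. Some $i'\ne i$ in the group has no sign read at the frontier, and hence none below it. Condition on all signs other than these. The path of the query is then fixed, and the true path follows it for $l$ steps beyond the frontier with probability at most $2^{-l}$.

Nodes above the frontier no longer contribute to an increase of $\Psi$. So each query raises $\Psi$ by at most $\sum_{l\ge0}2^{-l}=2$ in conditional expectation.

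By the same argument, if the final frontier of a group has depth less than $h/2$, its output is correct with conditional probability at most $2^{-h/2}\le\frac1{16}$. The expected number of correct groups is at least $m'/3$. Hence, in expectation, at least $m'/4$ groups have a final frontier of depth at least $h/2$. This gives
$$\mathbb E\Psi\ge(n-1)m'h/8\ge dh/32 ,$$
and the claim follows. ∎

### B. Optimality of the number of evaluations

*Theorem 3:* There are absolute constants $c_3,c_4>0$ such that, for all $d\ge2$ and $1\le m\le d$, any randomized algorithm which succeeds with probability at least $\frac23$ on either task below needs
$$\Omega\Big(\frac{d\log(1/\epsilon)}{\log(2d/m)}\Big)$$
expected queries on some instance.

(i) Finding an $\epsilon$-solution of (2), for $\epsilon\le c_3(m/d)^{16}$.

(ii) Finding the projection (1) to $\ell_1$ precision $\epsilon\le d^{-c_4}$ from evaluations of $\phi$ and $\phi^{-1}$, when $L=B=1$ and $\mathcal X$ is a product of at most $m$ scaled simplexes.

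*Proof:* Let $r=(\alpha/n)^h$ be the half-width of a leaf, and note that $n\le2d/m$.

(i) Take the largest $h$ with $r^2\ge16\epsilon$. For small $c_3$, we have $h\ge8$ and $h=\Omega(\log\frac1\epsilon/\log\frac{2d}m)$. The objective of a group is $\frac n2$-strongly convex, so missing the interior of its true leaf costs at least $nr^2/4$. Since $\epsilon d\le\frac{m'}2\cdot\frac{nr^2}4$, an $\epsilon$-solution is correct on at least half of the groups. Proposition 8 applies.

(ii) We place all the functions in a single potential. Number the grouped coordinates $1,\dots,m'n$, and let $y_i=2i-1$ and $Z=2d^2$. Define
$$\phi(y_i+s)=\big(y_i+f_i(s)\big)/Z,\qquad|s|\le1 .$$
Set $\phi(s)=(e^s-1)/Z$ for $s\le0$, and $\phi(s)=s/Z$ for $s\ge2m'n$. Values and derivatives match at the junctions, so $\phi$ is a 1-Lipschitz $(-1/Z)$-potential.

Give each group a simplex of mass $\sum_iy_i/Z\le\frac12$, the sum being over the group. Attach any remaining coordinates to the first simplex, with $y_i=-2$. The KKT conditions then hold with the multiplier of each group equal to the center of its true leaf. So Assumption 1 holds with $L=B=1$, and each evaluation is answered by at most one query.

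The function $\phi^{-1}$ is $2Z$-Lipschitz on $[0,\infty)$. Given an $\epsilon$-accurate projection, clipped to be nonnegative, one more inverse evaluation per group therefore locates its multiplier to within $4d^2\epsilon$. Take the largest $h$ with $r>4d^2\epsilon$. For large $c_4$, we have $h\ge64$ and $h=\Omega(\log\frac1\epsilon/\log\frac{2d}m)$. Proposition 8 gives at least $dh/64-m'\ge dh/128$ evaluations. ∎

### C. The role of randomization

A resisting oracle in the style of [11] shows that Theorems 1 and 2 cannot be derandomized.

*Proposition 9:* For $d\ge4$, $m=1$ and $\epsilon$ below an absolute constant, every deterministic algorithm needs $\Omega(d\log\frac1\epsilon)$ queries to find an $\epsilon$-solution of (2).

*Proof:* Let $T$ be the diagonal of the cube, and start with $f_i(s)=s$. We maintain an interval with center $c$ and half-width $r$, initially $[-1,1]$, such that:

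- on the interval, every $f_i$ has slope $1$ and $\sum_if_i(s)=d(s-c)$;
- at most $d/4$ past queries concern points of its interior.

Answer the next $\lfloor d/4\rfloor$ queries using the current functions. Some $N\ge d/2$ functions still have no query in the interior. Adding $\mp\frac{d}{4N}\alpha r\chi(\frac{s-c}r)$ to these preserves all answers, and keeps the slopes in $[\frac12,\frac32]$. It moves the minimizer to $c\pm\alpha r/4$.

The two intervals of half-width $\alpha r/4$ around these points have disjoint interiors. One of them therefore contains at most $d/4$ past queries, and we continue with it. If the algorithm stops during a round, we instead choose an interval whose interior misses its output. The gap is then at least $d(\alpha r/4)^2/4$. Thus $\Omega(\log\frac1\epsilon)$ rounds are needed. ∎

## VII. Conclusion

For $d\ge2$, every $m\le d$ and $\epsilon\le c_3(m/d)^{16}$, the randomized query complexity of problem (2) is
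$$\Theta\big(d\log(1/\epsilon)/\log(2d/m)\big),$$
with or without inverse queries. The same expression is the worst-case number of evaluations for a Bregman projection with $m$ equality constraints, when $L=B=1$ and $\epsilon\le d^{-c_4}$. Under Assumption 1, a linear number of evaluations therefore needs neither a special potential nor a single dual variable. It is enough that $m\le d^{1-\Omega(1)}$ and that $LB/\epsilon$ be polynomial in $d$.

These optimality statements concern evaluations. The constants in Section IV are large, and we have not analyzed bit complexity. It remains open whether the optimal evaluation count can be reached in time comparable to a few linear programs. It is also open whether Theorem 2 has a polynomial-time version, since its convex envelope and the search in (12) are not known to be efficiently computable.
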